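# Localized Second-Order Regret Bounds with a Near-Optimal Additive Term for Adversarial Linear Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Ito, Hirahara, Soma and Yoshida proved that $d$-dimensional adversarial linear bandits admit regret $\tilde O(d\sqrt Q+d^{3/2})$, where $Q$ is the total squared prediction error. We strengthen this theorem in two ways, with one algorithm for every compact action set.

First, we obtain $\tilde O(d\sqrt Q+d)$, which is optimal up to logarithms even for small $Q$. Second, the same algorithm has a *localized* bound with leading term $\tilde O((d^2DV)^{1/3})$. Here $D$ is the total distance from the played actions to the comparator, and $V$ weights each squared prediction error by that distance. This term is also optimal up to logarithms.

For stochastic losses whose mean grows with order $\nu\in[1,2]$ around its minimizer, we deduce the optimal exponent $(2\nu-2)/(3\nu-2)$ of $T$, without knowledge of $\nu$. We also save a factor of nearly $d$ in the known variance-adaptive gap bound. The main tool is a Laplace transform estimate that lets continuous exponential weights use a nearly dimension-free learning rate under bandit feedback.

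## 1 Introduction

In the *adversarial linear bandit problem*, a player repeatedly picks an action $a_t$ from a compact set $\mathcal A\subseteq\mathbb R^d$. An adversary who knows the earlier actions picks a linear loss $\ell_t$, and the player observes only $\ell_t(a_t)$. The *regret* against $a^*\in\mathcal A$ is
$$R_T(a^*)=\sum_{t=1}^T\big(\ell_t(a_t)-\ell_t(a^*)\big).$$
Its minimax expectation is $\tilde\Theta(d\sqrt T)$ [6; 11], where a tilde hides powers of $\log(2dT)$.

Better bounds are possible if the player receives a prediction $m_t$ of $\ell_t$ before acting. The main theorem of Ito, Hirahara, Soma and Yoshida [12] gives
$$\mathbf E[R_T(a^*)]=O\Big(d\log T\,\log(dT)\ \mathbf E\sqrt{Q+d}\Big),\qquad Q=\sum_{t=1}^T\big(\ell_t(a_t)-m_t(a_t)\big)^2. \tag{1}$$
Their first- and second-order bounds both follow from (1).

Two questions remain. The lower bound of [12] assumes an error budget of at least $d^2$, so it does not explain the term $d^{3/2}$ that (1) charges even for perfect predictions. Also, (1) charges every error in full, even after the player has settled near the comparator. With constant noise it therefore never goes below $\sqrt T$.

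### Our contributions

Fix a norm $\|\cdot\|$ whose unit ball has a translate inside the convex hull of $\mathcal A$. Write $\|f\|_{\mathcal A}=\max_{a\in\mathcal A}|f(a)|$ and
$$D=\mathbf E\sum_{t=1}^T\|a_t-a^*\|,\qquad V=\mathbf E\sum_{t=1}^T\|\ell_t-m_t\|_{\mathcal A}^2\,\|a_t-a^*\|. \tag{2}$$
Theorem 1 gives one algorithm with
$$\mathbf E[R_T(a^*)]=\tilde O\Big(\min\Big\{d\,\mathbf E\sqrt{1+Q},\ \ (d^2DV)^{1/3}+d\sqrt{1+V}+\sqrt{dD}\Big\}\Big).$$
Table 1 lists its consequences. Like $Q$, the quantities $D$ and $V$ depend on the player's actions. The stochastic bounds derived from them depend only on the instance.

**Table 1.** Regret bounds up to logarithmic factors. Here $Q^*$ is the squared error of the best constant prediction and $\sigma^2$ is the noise variance. The last row shows only the dependence on $T$.

| | Previous | This paper | Lower bound (Section 5) |
|---|---|---|---|
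| Predictable sequence | $d\sqrt Q+d^{3/2}$ [12] | $d\sqrt Q+d$ | $d\sqrt Q+d$ |
| Second order | $d\sqrt{Q^*}+d^{3/2}$ [12] | $d\sqrt{Q^*}+d$ | $d\sqrt{Q^*}+d$ |
| Localized, leading term | — | $(d^2DV)^{1/3}$ | $(d^2DV)^{1/3}$ |
| Stochastic, gap $\Delta$ | $d^3\sigma^2/\Delta+d^2$ [13] | $d^2\sigma^2/\Delta+d$ | — |
| Stochastic, growth order $\nu$ | $\sqrt T$ [12] | $T^{\frac{2\nu-2}{3\nu-2}}$ | $T^{\frac{2\nu-2}{3\nu-2}}$ |

We keep the optimistic continuous exponential weights of [12] and change the exploration in two ways.

1. **Larger steps.** The term $d^{3/2}$ in (1) comes from capping the learning rate near $d^{-1/2}$, which protects against an update in the worst direction. We show that a suitably truncated Gaussian direction tolerates a learning rate of $1/\mathrm{polylog}(d)$.
2. **Two kinds of exploration.** When the weights are concentrated, it can be cheaper to take occasional samples from a magnified copy of the exploration distribution in the middle of the action set. An accounting rule uses this option without harming the bound in terms of $Q$.

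## 2 Related Work

Hazan and Kale [10] gave variance bounds for linear bandits, and Rakhlin and Sridharan [21] introduced predictable sequences. Ito et al. [12] obtained the optimal leading factor $d$. We take from them the weights, the idea of truncating a distribution and correcting its second moment, and the use of least-squares predictions. Other work treats high-probability bounds [16], contexts [20], and cheaper algorithms with worst-case bounds [23]. In the stochastic model, a variance bound with additive term $\tilde O(d)$ is known [26].

With full information, second-order bounds in terms of $\ell_t(a_t)-\ell_t(a^*)$ yield rates between $\log T$ and $\sqrt T$ [8; 14]. Bounds of that form are impossible with bandit feedback [9]. Our localized bound plays their role.

Among algorithms for both stochastic and adversarial losses, the closest is that of Ito and Takemura [13]. Our local rounds use their *scaled-up sampling*, and Lemma 3 adapts their argument. Dann, Wei and Zimmert [7] combine a first-order bound with a gap bound that has no variance factor. Instance-dependent bounds for finite action sets appear in [17; 25]. Exploring in proportion to the remaining uncertainty is an idea used in partial monitoring [22], and the self-bounding step in Section 4.4 is standard [24].

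Gaussian exploration is also used in bandit convex optimization [2]. Our geometric inputs are theorems of Bizeul and Klartag [4] and E. Milman [19].

## 3 Preliminaries

We write $|\cdot|$ for the Euclidean norm, $G$ for a standard Gaussian vector in $\mathbb R^d$, and $C$ for absolute constants. A *gauge* is a finite, nonnegative, convex, positively homogeneous function.

Let $X$ be a log-concave vector in $\mathbb R^d$ that is *isotropic*, meaning that it has mean zero and identity covariance. Put $N_q(u)=(\mathbf E|\langle u,X\rangle|^q)^{1/q}$. There is a number $\chi$ depending only on $d$, with $\sqrt{\log 2d}\le\chi\le C\log^2(2d)$, such that
$$\mathbf E N(G)\le\chi\,\mathbf E N(X)\quad\text{for every gauge }N, \tag{3}$$
$$\mathbf E N_q(G)\le\chi\sqrt{qd}\quad\text{for }1\le q\le d. \tag{4}$$
Inequality (3) is [4, Corollary 1.6], and (4) follows from [19, Theorem 1.2]. Both are elementary for $d=1$. We also use the moment comparison [19, (1.1)]:
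$$N_q\le N_{q'}\le C(q'/q)N_q\qquad(1\le q\le q'). \tag{5}$$

Set $\delta=1/(200d)$ and $\gamma=C\chi$, with $C$ sufficiently large.

**Lemma 1.** *Let $X$ be isotropic and log-concave, with values in a convex body $K_0$ that contains the Euclidean unit ball.*

*(a) With probability at least $1-\delta$, both $G/\gamma$ and $-G/\gamma$ lie in $K_0$.*

*(b) Let $N$ be a norm, and let $\Omega$ be a symmetric Borel set with $\Pr[G\in\Omega]\ge1-\delta$. There is a bounded symmetric random vector $U\in\Omega$, with $M=\mathbf E[UU^\top]$ invertible, such that almost surely $N(U)\le\gamma\,\mathbf E N(U)$ and*
$$\log\mathbf E_X\exp\big(s\langle M^{-1}U,X\rangle\big)\le d\gamma^2s^2\qquad\text{for all }|s|\le1/\gamma. \tag{6}$$

The proof is in Appendix A. For an arbitrary vector of length $\sqrt d$ in place of $M^{-1}U$, an estimate like (6) is available only for $|s|=O(d^{-1/2})$.

**Remark 1.** The cited results give $\gamma^2=O(\log^4 2d)$, which suffices for all our claims. The recent preprints [3] and [27, Theorem 7.1] sharpen (3) and (4) to $\chi=O(\sqrt{\log 2d})$, and hence give $\gamma^2=O(\log 2d)$.

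### 3.1 Adversarial Linear Bandits

We allow losses and predictions to be affine. This includes the linear case, and affine functions on $\mathcal A$ are linear on $\mathcal A\times\{1\}$. Passing to the affine hull, we assume that $\mathcal K=\operatorname{conv}\mathcal A$ has nonempty interior. As in [12], all $\ell_t$ and $m_t$ belong to
$$\mathcal L=\{f\text{ affine}:\|f\|_{\mathcal A}\le1\}.$$

We fix a point $o$ and a norm with $o+\{x:\|x\|\le1\}\subseteq\mathcal K$. If $\mathcal K=-\mathcal K$, the natural choice is $o=0$ and the norm whose unit ball is $\mathcal K$.

Both $\ell_t$ and $m_t$ may depend on the past, but are fixed before the player randomizes in round $t$. The expectation $\mathbf E_t$ conditions on them and on the past. We put $r_t=\ell_t(a_t)-m_t(a_t)\in[-2,2]$ and $\Lambda=1+\log T$.

## 4 Algorithms and Regret Upper Bounds

Section 4.1 treats given predictions, and Section 4.2 learns them. Sections 4.3 and 4.4 derive further guarantees for the second algorithm.

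### 4.1 Algorithm with predicted loss vectors

Each round is either *local* or *global*. The algorithm keeps sums $W_t$ and $F_t$ of squared feedback from the two kinds of rounds. Given past estimators $\hat\ell_j$, it forms
$$h_t=\sqrt{4+W_{t-1}/\Lambda},\qquad p_t(x)\propto\exp\Big(-\frac{m_t(x)+\sum_{j<t}\hat\ell_j(x)}{\gamma^2h_t}\Big)\quad(x\in\mathcal K). \tag{7}$$
Let $\mu_t$ and $\Sigma_t$ be the mean and covariance of $p_t$. The body $\Sigma_t^{-1/2}(\mathcal K-\mu_t)$ contains the Euclidean unit ball, by the Dikin ellipsoid property of the entropic barrier [5]. Thus Lemma 1 applies to $X=\Sigma_t^{-1/2}(x-\mu_t)$ with $x\sim p_t$.

Write $\mu_t$ as a convex combination of distinct extreme points of $\mathcal K$, and let $v_t$ be one of largest weight. Let $g_t$ be the least $g\in(0,1]$ for which
$$\Omega_t(g)=\big\{u:\ \mu_t\pm\Sigma_t^{1/2}u/\gamma\in v_t+g(\mathcal K-v_t)\big\}$$
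has Gaussian measure at least $1-\delta$. The value $g=1$ qualifies by Lemma 1(a). A least value exists because the measure is right-continuous in $g$ and tends to zero with $g$.

Apply Lemma 1(b) with $\Omega_t(g_t)$ and $N(u)=\|\Sigma_t^{1/2}u\|$ to obtain $U_t$ and $M_t$. Define
$$\xi_t=\Sigma_t^{1/2}U_t/\gamma,\qquad s_t=\min\{1,\gamma\,\mathbf E_t\|\xi_t\|\}.$$
Let $o_t=o$ if $s_t<1$, and $o_t=\mu_t$ otherwise. Then the three points $\mu_t+\xi_t$, $\ o_t+\xi_t/s_t$ and $v_t+(\mu_t+\xi_t-v_t)/g_t$ lie in $\mathcal K$ almost surely.

**Algorithm 1.** Set $W_0=F_0=0$ and $S_0=1$. For $t=1,\dots,T$:

1. Compute the quantities above. Set $S_t=S_{t-1}+s_t$ and $\kappa_t=\max\{1,S_t/(dh_t)\}$.
2. Call the round *global* if $F_{t-1}\le W_{t-1}$ and $2\kappa_t\le h_t$. Otherwise call it *local*.
3. Draw $U_t$ and an independent bit $b_t$.
   - In a local round, $\Pr[b_t=1]=g_t$. Set $x_t=v_t+b_t(\mu_t+\xi_t-v_t)/g_t$.
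   - In a global round, $\Pr[b_t=1]=s_t/\kappa_t$. Set $x_t=o_t+\xi_t/s_t$ if $b_t=1$, and $x_t=\mu_t+\xi_t$ otherwise.
4. Play a random $a_t\in\mathcal A$ with conditional mean $x_t$, and observe $r_t$.
5. In a local round, set $y_t=b_tr_t$ and add $y_t^2$ to $W$. In a global round, set $y_t=\kappa_tb_tr_t$ and add $y_t^2$ to $F$. The other sum is unchanged.
6. Set $\hat\ell_t(x)=m_t(x)+\gamma y_t\langle M_t^{-1}U_t,\Sigma_t^{-1/2}(x-\mu_t)\rangle$.

**Lemma 2.** *In every round:*

*(a) $\mathbf E_t\nabla\hat\ell_t=\nabla\ell_t$.*

*(b) $\mathbf E_ta_t=\mu_t$ if the round is local, and $\mathbf E_t\ell_t(a_t)\le\ell_t(\mu_t)+2s_t/\kappa_t$ if it is global.*

*(c) $s_t\le\gamma\,\mathbf E_t\|a_t-a^*\|$ for every $a^*$.*

*Proof.* Put $e=\ell_t-m_t$ and $\rho=\Pr[b_t=1]$. In both kinds of round, $y_t=(\lambda/\rho)b_tr_t$, and on $\{b_t=1\}$ we have $x_t=c+\xi_t/\lambda$ for a fixed point $c$. Here $\lambda=g_t$ in a local round and $\lambda=s_t$ in a global one. Since $U_t$ has mean zero,
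$$\mathbf E_t[\gamma y_tM_t^{-1}U_t]=\gamma\lambda\,\mathbf E_t\big[e(c+\xi_t/\lambda)M_t^{-1}U_t\big]=\Sigma_t^{1/2}\nabla e.$$
This proves (a). Part (b) follows from $\mathbf E_t\xi_t=0$ and $\ell_t\in\mathcal L$.

For (c), symmetry gives $\mathbf E_t\|w+\xi_t/\lambda\|\ge\mathbf E_t\|\xi_t\|/\lambda$ for every fixed $w$ and $\lambda>0$. A local round magnifies $\xi_t$ by $1/g_t$ with probability $g_t$, and a global round always magnifies it by at least one. Jensen's inequality now gives
$$\mathbf E_t\|a_t-a^*\|\ge\mathbf E_t\|x_t-a^*\|\ge\mathbf E_t\|\xi_t\|\ge s_t/\gamma.\qquad\square$$

Let $I$ be the set of local rounds with $b_t=1$. Then $W_T=\sum_{t\in I}r_t^2\le Q$.

**Theorem 1.** *For every compact $\mathcal A$, every adaptive adversary and every $a^*\in\mathcal A$, Algorithm 1 satisfies*
$$\mathbf E[R_T(a^*)]\le10\gamma^2d\ \mathbf E\sqrt{\Lambda\sum_{t\in I}r_t^2+4\Lambda^2}. \tag{8}$$
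*With $D$ and $V$ as in (2), it also satisfies*
$$\mathbf E[R_T(a^*)]=\tilde O\Big((d^2DV)^{1/3}+d\sqrt{1+V}+\sqrt{dD}\Big). \tag{9}$$

The proof is in Appendix B. Compared with (1), the bound (8) removes a factor $\sqrt d$ from the additive term. It also lowers the horizon factor in the leading term from $\log^2T$ to $\sqrt{\log T}$. With the sharper value of $\gamma$ in Remark 1, (8) is at most a constant times (1) for all $d$, $Q$ and $T\ge2$.

**Remark 2.** The algorithm may be called on only some of the $T$ rounds, provided that each call is decided before its fresh randomness is drawn. The proof then applies unchanged, with all sums restricted to those rounds. If $T$ is unknown, restarting with horizons $2^{2^j}$ costs a constant factor in (8) and preserves (9).

### 4.2 Second-order regret bound

The online regression bound used in [12] adds about $d\log T$ to $Q$, which would bring back the term $d^{3/2}$. We avoid this by playing poorly covered actions in separate *probing rounds*.

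Write $\bar a=(a,1)$. Let $J$ consist of the probing rounds and the rounds in $I$, and define
$$\Gamma_t(m)=\sum_{j\in J,\,j<t}\big(\ell_j(a_j)-m(a_j)\big)^2,\qquad A_t=\sum_{j\in J,\,j<t}\bar a_j\bar a_j^\top.$$
An action $a$ is *novel* in round $t$ if $\bar a^\top A_t^{-1}\bar a>1$. Let $k$ be the largest integer with $2^k\le(1+4k)^{d+1}$, so that $k=O(d\log2d)$.

**Algorithm 2.** In the first $d+1$ rounds, probe a 2-barycentric spanner of $\{\bar a:a\in\mathcal A\}$ [1]. This is a basis in which every $\bar a$ has coefficients in $[-2,2]$. In each later round:

1. Choose $m_t\in\operatorname{argmin}_{m\in\mathcal L}\Gamma_t(m)$.
2. Simulate $k$ independent copies of the action that Algorithm 1 would play given $m_t$.
3. If some copy is novel, probe it and leave Algorithm 1 unchanged. Otherwise run one round of Algorithm 1 with fresh randomness.

Put $Q^*=\min_{\mathcal L}\Gamma_{T+1}$. Then $Q^*\le\sum_t\|\ell_t-\bar\ell\|_{\mathcal A}^2$, where $\bar\ell$ is the average loss.

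**Theorem 2.** *For every $a^*\in\mathcal A$, Algorithm 2 satisfies both*
$$\mathbf E[R_T(a^*)]\le C\gamma^2d\,\big(\mathbf E\sqrt{\Lambda Q^*}+\Lambda\big) \tag{10}$$
*and*
$$\mathbf E[R_T(a^*)]=\tilde O\big((dD)^{2/3}+d\sqrt{1+D}\big). \tag{11}$$

The proof is in Appendix C.

### 4.3 First-order regret bound

The first-order guarantee of [12] is retained, by their argument.

**Theorem 3.** *Suppose that the losses are nonnegative on $\mathcal A$, and let $L^*=\mathbf E\sum_t\ell_t(a^*)$. Algorithm 2 satisfies*
$$\mathbf E[R_T(a^*)]=O\big(\gamma^2d\sqrt{\Lambda L^*}+\gamma^4d^2\Lambda\big).$$

*Proof.* Write $R=\mathbf E[R_T(a^*)]$. Taking $m=0$ gives $\mathbf EQ^*\le\mathbf E\sum_t\ell_t(a_t)=L^*+R$. By (10) and Jensen's inequality, $R\le C\gamma^2d(\sqrt{\Lambda(L^*+R)}+\Lambda)$. Solving for $R$ proves the claim. □

### 4.4 Stochastic losses

Suppose now that the losses are i.i.d. with mean $\ell^\circ$, minimized at $a^*$. Put $f=\ell^\circ-\ell^\circ(a^*)$, so that $R:=\mathbf E[R_T(a^*)]=\mathbf E\sum_tf(a_t)$.

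**Lemma 3.** *If $f\ge\Delta>0$ at every extreme point of $\mathcal K$ other than $a^*$, then $g_t\le2f(\mu_t)/\Delta$.*

*Proof.* Put $g=2f(\mu_t)/\Delta$, and assume $g<1$, since otherwise there is nothing to prove. Any representation of $x\in\mathcal K$ by extreme points puts weight at most $f(x)/\Delta$ outside $a^*$. In particular $v_t=a^*$.

If $\mu_t\pm w\in\mathcal K$, then $f(\mu_t\pm w)\le2f(\mu_t)$, because $f\ge0$ on $\mathcal K$. Hence $\mu_t\pm w\in a^*+g(\mathcal K-a^*)$. This shows $\Omega_t(g)=\Omega_t(1)$. □

**Theorem 4.** *Without knowing $\Delta$, $\sigma$ or $\nu$, Algorithm 2 satisfies the following.*

*(a) If the hypothesis of Lemma 3 holds and $\operatorname{Var}\ell_t(a)\le\sigma^2$ for all $a\in\mathcal A$, then*
$$R=O\Big(\Big(\frac{\gamma^4d^2\sigma^2}{\Delta}+\gamma^2d\Big)\Lambda\Big).$$

*(b) If $f(a)\ge\Delta\|a-a^*\|^\nu$ on $\mathcal A$ for some $\Delta>0$ and $\nu\in[1,2]$, then*
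$$R=\tilde O\Big(\big(d^{2\nu}\,T^{2\nu-2}/\Delta^2\big)^{1/(3\nu-2)}+d^2\Big).$$

*Proof.* (a) Lemmas 2(b) and 3 give $\mathbf E|I|=\mathbf E\sum_{t\text{ local}}g_t\le2R/\Delta$. Appendix C shows that there are at most $k'=d+1+k$ probing rounds. Given the past, $\ell_t$ is independent of $(a_t,\mathbf 1\{t\in J\})$. Therefore
$$\mathbf EQ^*\le\mathbf E\,\Gamma_{T+1}(\ell^\circ)\le\sigma^2(k'+2R/\Delta).$$
With $B=C\gamma^2d$, inequality (10) becomes
$$R\le B\Lambda+B\sigma\sqrt{\Lambda k'}+B\sigma\sqrt{2\Lambda R/\Delta}.$$
The middle term is at most $k'+B^2\sigma^2\Lambda$. Solve for $R$, using $k'=O(B)$ and $\Delta\le2$.

(b) Hölder's inequality gives $D\le T^{1-1/\nu}(R/\Delta)^{1/\nu}$. Since $d\sqrt D\le\max\{d^2,(dD)^{2/3}\}$, (11) implies that either $R=\tilde O(d^2)$ or $R^{3/2}=\tilde O(dD)$. In the second case, raising to the power $2\nu$ gives $R^{3\nu-2}=\tilde O(d^{2\nu}T^{2\nu-2}/\Delta^2)$. □

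For example, let $\mathcal A$ be the unit ball of the $3/2$-norm, and let $\ell^\circ(a)=-a_1/2$. There is no positive gap, and under constant noise (1) gives $\tilde O(\sqrt T)$ for fixed $d$. Part (b) applies with $\nu=3/2$ and $\Delta=1/8$, and gives $\tilde O(T^{2/5})$.

### 4.5 Computation

The algorithms use membership tests and Carathéodory decompositions for $\mathcal K$, evaluations of the norm, a barycentric spanner, and convex least squares. They also use moments of log-concave distributions and Gaussian probabilities. Given a linear optimization oracle and the norm, these operations admit polynomial-time approximations [1; 12, Section 4.4; 18]. The vector $U_t$ is drawn by rejection sampling with acceptance probability at least $0.99$. As in [12], the theorems concern the exact algorithm, and we do not carry out a finite-precision analysis.

## 5 Lower Bound

Our first construction combines the hypercube argument of [6] with informative but costly actions, as in [15]. Let $n=d-1\ge1$ and $\lambda\in(0,1]$. We use the action set
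$$\mathcal A_\lambda=\big\{(x,z)\in\mathbb R^n\times[-1,1]:\ \|x\|_\infty\le1-(1-\lambda)|z|\big\}$$
and the norm whose unit ball is $\mathcal A_\lambda$.

**Theorem 5.** *Let $\sigma\in(0,1/2]$. For every algorithm on $\mathcal A_\lambda$, there are i.i.d. losses in $\mathcal L$, a constant prediction with $\|\ell_t-m_t\|_{\mathcal A}\le\sigma$, and an action $a^*$ such that $R=\mathbf E[R_T(a^*)]$ satisfies*
$$R\ge\frac1{192}\min\big\{\sigma\lambda T,\ n\sigma\sqrt T,\ (n\sigma\lambda T)^{2/3}\big\},\qquad D\le2\lambda T+8R. \tag{12}$$
*For $\nu\in[1,2]$, take $n=1$, $\sigma=1/2$ and $\lambda=T^{-1/(3\nu-2)}$. Then the growth condition of Theorem 4(b) holds with $\Delta=1/256$, and $R=\Omega(T^{(2\nu-2)/(3\nu-2)})$.*

With $\lambda=1$ and $T\ge n^2$, this gives $R=\Omega(d\sqrt{\sigma^2T})$, while $Q,Q^*\le\sigma^2T$. So the leading terms of (8) and (10) are necessary for every error budget up to $T/4$, however small.

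Whenever the third term in (12) is the smallest, it is at least $n^2$. Since $V\le\sigma^2D$, we then have
$$(d^2DV)^{1/3}=O\big((d\sigma\lambda T)^{2/3}+(dR)^{2/3}\big)=O(R).$$
So the leading term of (9) is necessary too.

The next result shows that the additive term in (8) is needed, including its factor $\log T$.

**Theorem 6.** *Let $\mathcal A=\{0,e_1,\dots,e_d\}$ and $B\ge1$. Suppose that an algorithm guarantees*
$$\mathbf E[R_T(a^*)]\le B\Big(1+\sum_t\|\ell_t-m_t\|_{\mathcal A}^2\Big)^{1/2}$$
*for all $a^*$ and all fixed sequences in $\mathcal L$. Then on some constant, perfectly predicted sequence its expected regret is at least $\frac d4\lfloor\log_4(T/(14B^2))\rfloor$.*

Both proofs are in Appendix D.

Without predictions, $\Omega(d)$ regret is unavoidable on this action set even at zero variance. Take the constant loss $-a_i$ with $i$ uniform. The player has found $e_i$ by round $t$ with probability at most $t/d$, so the regret is at least $(d-1)/2$ when $T\ge d$.

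## 6 Conclusion

We reduced the additive term in the theorem of Ito et al. from $\tilde O(d^{3/2})$ to the optimal $\tilde O(d)$. We also added a localized guarantee that yields optimal rates below $\sqrt T$ under a growth condition. We do not know whether the factor $\gamma^2$ in (8) or the term $\sqrt{dD}$ in (9) can be removed. Our stochastic bounds require a unique minimizer, and we leave the case of an optimal face open.

## A Proof of Lemma 1

Set $\tau=\sqrt{2\log((d+2)/\delta)}=O(\sqrt{\log2d})$. By Gaussian concentration, an $L$-Lipschitz function of $G$ exceeds its mean by more than $L\tau$ with probability at most $\delta/(d+2)$.

**Part (a).** The gauge $N_0$ of $K_0$ is 1-Lipschitz, and $N_0(X)\le1$. By (3), $\mathbf EN_0(G)\le\chi$. Hence $N_0(\pm G)\le\chi+\tau\le\gamma$ with probability at least $1-\delta$.

**Part (b).** Since $N_2=|\cdot|$, (5) shows that $N_q$ is $Cq$-Lipschitz. The Lipschitz constant $L$ of $N$ is at most $\sqrt{\pi/2}\,\mathbf EN(G)$, because $N\ge|\langle w,\cdot\rangle|$ for some $w$ with $|w|=L$.

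Let $E$ be the event that $G\in\Omega$ and
$$|G|\le\sqrt d+\tau,\qquad N(G)\le(1+2\tau)\mathbf EN(G),\qquad N_q(G)\le\chi\sqrt{qd}+Cq\tau\quad(q=1,\dots,d).$$
This event is symmetric. By (4) and a union bound, $\Pr[E^c]\le2\delta=1/(100d)$. Let $U$ have the law of $G$ conditioned on $E$.

The Gaussian Poincaré inequality gives $\mathbf EN(G)^2\le(1+\pi/2)(\mathbf EN(G))^2$. By Cauchy–Schwarz,
$$\mathbf EN(U)\ge\mathbf EN(G)-\sqrt{2\delta\,\mathbf EN(G)^2}\ge\tfrac12\mathbf EN(G).$$
Thus $N(U)\le2(1+2\tau)\mathbf EN(U)\le\gamma\,\mathbf EN(U)$.

For a unit vector $w$ we have $\mathbf E\langle w,G\rangle^4=3$, so
$$1-\sqrt{6\delta}\le w^\top Mw\le(1-2\delta)^{-1}.$$
Hence $M$ is invertible and $\|M^{-1}-\mathrm{Id}\|_{\rm op}\le d^{-1/2}$. It follows that $|M^{-1}U-U|\le1+\tau/\sqrt d\le C$, and so $N_q(M^{-1}U)\le C\chi\sqrt{qd}$ for integers $q\le d$. For $q>d$, apply (5) to the pair $(d,q)$. Altogether, for some $\theta=O(\chi)$,
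$$N_q(M^{-1}U)\le\theta\max\{\sqrt{qd},\,q\}\qquad\text{for all integers }q\ge1.$$

Fix $U$. Let $Y=\langle M^{-1}U,X\rangle$, and let $Y'$ be an independent copy. Since $\mathbf EY=0$, Jensen's inequality gives
$$\mathbf Ee^{sY}\le\mathbf Ee^{s(Y-Y')}\le1+\sum_{j\ge1}\frac{(2\theta s)^{2j}\big((2jd)^j+(2j)^{2j}\big)}{(2j)!}.$$
Use $(2j)!\ge j^jj!$ for the first part and $(2j)!\ge(2j/e)^{2j}$ for the second. For $|s|\le1/(9\theta)$, this yields
$$\mathbf Ee^{sY}\le e^{8d\theta^2s^2}+\sum_{j\ge1}(2e\theta s)^{2j}\le e^{8d\theta^2s^2}+60\theta^2s^2\le e^{68d\theta^2s^2}.$$
Choosing $\gamma\ge9\theta$ proves (6). □

## B Proof of Theorem 1

We begin with the optimistic exponential weights inequality (compare [12, Lemma 5]), combined with (6).

**Lemma 4.** *Let $a'$ be the centroid of $(1-1/T)a^*+\mathcal K/T$. Almost surely,*
$$\sum_t\big(\hat\ell_t(\mu_t)-\hat\ell_t(a')\big)\le\gamma^2d\Big(h_T\log T+\sum_t\frac{y_t^2}{h_t}\Big).$$

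*Proof.* Put $\beta_t=\gamma^2h_t$, which is nondecreasing. Let $\mathrm{KL}(p)\ge0$ be the relative entropy of a distribution $p$ with respect to the uniform distribution on $\mathcal K$. Define $\Phi_0=0$ and
$$\Phi_t=\min_p\Big\{\mathbf E_p\sum_{j\le t}\hat\ell_j+\beta_t\mathrm{KL}(p)\Big\}=-\beta_t\log\mathbf E_{\rm unif}\exp\Big(-\sum_{j\le t}\hat\ell_j/\beta_t\Big).$$
Define $\Phi_t'$ in the same way, with $m_t$ in place of $\hat\ell_t$. Its minimizer is $p_t$, so
$$\Phi_t'\ge\Phi_{t-1}+m_t(\mu_t)=\Phi_{t-1}+\hat\ell_t(\mu_t).$$

In both kinds of round, $|y_t|\le h_t$. We may therefore apply (6) with $s=-y_t/(\gamma h_t)$:
$$\Phi_t'-\Phi_t=\beta_t\log\mathbf E_{p_t}\exp\big(-(\hat\ell_t-m_t)/\beta_t\big)\le\gamma^2d\,y_t^2/h_t.$$
Summing gives $\sum_t\hat\ell_t(\mu_t)\le\Phi_T+\gamma^2d\sum_ty_t^2/h_t$. The uniform distribution on $(1-1/T)a^*+\mathcal K/T$ has relative entropy $d\log T$. Hence $\Phi_T\le\sum_t\hat\ell_t(a')+\beta_Td\log T$. □

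**Proof of (8).** Let $H=\sqrt{4+W_T/\Lambda}$, so that $h_t\le H$ for all $t$. We use the inequality $\sum_tc_t/\sqrt{c_1+\dots+c_t}\le2\sqrt{\sum_tc_t}$ for $c_t\ge0$, with zero terms omitted.

In a local round, $W_t\le W_{t-1}+4\le\Lambda h_t^2$. Therefore
$$\sum_{t\text{ local}}y_t^2/h_t\le2\sqrt{\Lambda W_T}\le2\Lambda H.$$
In a global round,
$$F_t\le W_{t-1}+h_t^2\le2\Lambda h_t^2. \tag{13}$$
Therefore
$$\sum_{t\text{ global}}y_t^2/h_t\le2\sqrt{2\Lambda F_T}\le4\Lambda H.$$
Since $S_T\le1+T$, the global exploration probabilities satisfy
$$\sum_ts_t/\kappa_t\le dH\sum_ts_t/S_t\le dH\log S_T\le d\Lambda H.$$

By induction on $t$, the exponent in (7) ranges over a bounded set. So $\Sigma_t^{-1}$ and the estimators are bounded, and all expectations exist. Also $\sum_t(\ell_t(a')-\ell_t(a^*))\le2$. Lemmas 2(a), 2(b) and 4 now give
$$\mathbf E[R_T(a^*)]\le2+(7\gamma^2+2)\,d\Lambda\,\mathbf EH\le10\gamma^2d\Lambda\,\mathbf EH. \tag{14}$$
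This is (8).

**Proof of (9).** Put $Z=\sum_{t\text{ global}}\kappa_tb_tr_t^2$. We claim that
$$H\le4+2\sqrt{S_T/d}+\sqrt{6Z/\Lambda}+\big(6S_TZ/(d\Lambda)\big)^{1/3}. \tag{15}$$
Assume $H>4$. Then there is a last local round $t$, and $H^2\le h_t^2+4$. Consequently $H^2\le2h_t^2$ and $W_{t-1}\ge\Lambda(H^2-8)\ge\Lambda H^2/2$. One of the two conditions for a global round failed at time $t$.

*Case 1: $2\kappa_t>h_t$.* Since $h_t\ge2$, we have $\kappa_t=S_t/(dh_t)$. Thus $h_t^2<2S_T/d$, and $H\le2\sqrt{S_T/d}$.

*Case 2: $F_{t-1}>W_{t-1}$.* In every global round $j$, (13) gives
$$F_j^{3/2}-F_{j-1}^{3/2}\le\tfrac32\sqrt{F_j}\,y_j^2\le\tfrac32\sqrt{2\Lambda}\,(h_j\kappa_j)\,\kappa_jb_jr_j^2.$$
Moreover, $h_j\kappa_j\le\max\{H,S_T/d\}$. Sum over $j$ and use $F_T\ge\Lambda H^2/2$ to obtain
$$\Lambda H^3\le6\max\{H,S_T/d\}\,Z.$$
So $H$ is at most one of the last two terms of (15). This proves the claim.

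In a global round, $\mathbf E_t[\kappa_tb_tr_t^2]\le s_t\|\ell_t-m_t\|_{\mathcal A}^2$. Lemma 2(c) therefore gives
$$\mathbf ES_T\le1+\gamma D,\qquad\mathbf EZ\le\gamma V.$$
Take expectations in (15), using Jensen's and Hölder's inequalities, and substitute into (14):
$$\mathbf E[R_T(a^*)]=\tilde O\Big(d+\sqrt{d(1+D)}+d\sqrt V+\big(d^2(1+D)V\big)^{1/3}\Big).$$
Since $(d^2V)^{1/3}\le d\sqrt{1+V}$, this is (9). □

## C Proof of Theorem 2

We may assume $T>d+1$.

**Number of probes.** Suppose that $j$ probes follow the initial ones. Let $A^{(i)}$ be the sum of $\bar a\bar a^\top$ over the spanner and the first $i$ of these probes. Each probe is novel, and the current $A^{(i)}$ is dominated by $A_t$. Hence each probe at least doubles $\det A^{(i)}$.

The spanner property gives $\bar a^\top(A^{(0)})^{-1}\bar a\le4(d+1)$ for all $a\in\mathcal A$. By the arithmetic–geometric mean inequality for eigenvalues,
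$$2^j\le\det A^{(j)}/\det A^{(0)}\le(1+4j)^{d+1}.$$
Thus $j\le k$. All probing rounds together contribute at most $2(d+1+k)=O(\gamma^2d)$ to the regret.

**Novel actions outside probing rounds.** Let $q_t$ be the conditional probability that one simulated action is novel. The test passes and the fresh action is novel with probability
$$q_t(1-q_t)^k\le\frac{1-(1-q_t)^k}{k}.$$
The numerator is the probability of probing in round $t$. Summing over $t$, the number $n_{\rm bad}$ of non-probing rounds with a novel action satisfies $\mathbf E\,n_{\rm bad}\le1$.

**Prediction error.** Identify an affine function with its coefficient vector. Since $m_t$ minimizes the quadratic $\Gamma_t$ over the convex set $\mathcal L$,
$$\Gamma_t(m)\ge\Gamma_t(m_t)+(m-m_t)^\top A_t(m-m_t)\qquad(m\in\mathcal L).$$
Suppose that $t\in I$ and $a_t$ is not novel, and put $w=m(a_t)-m_t(a_t)$. By Cauchy–Schwarz, the last term is at least $w^2$. Hence
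$$\Gamma_{t+1}(m)\ge\Gamma_t(m_t)+w^2+(r_t-w)^2\ge\Gamma_t(m_t)+r_t^2/2.$$
The minimum of $\Gamma_t$ never decreases, so $\sum_{t\in I}r_t^2\le2Q^*+4n_{\rm bad}$.

By Remark 2, Theorem 1 applies to the non-probing rounds. Inequality (8) gives (10). Inequality (9), together with $V\le4D$, gives (11). □

## D Proofs of Theorems 5 and 6

### Proof of Theorem 5

**Construction.** Set
$$\alpha=\frac1{16}\min\Big\{1,\ \frac{n}{\lambda\sqrt T},\ \Big(\frac{n^2}{\sigma\lambda T}\Big)^{1/3}\Big\},\qquad B=\sigma\alpha\lambda T.$$
The first inequality in (12) reads $R\ge B/12$.

Let $\psi(u)=\cos(\pi u/2)\mathbf 1\{|u|\le1\}$, and let $\zeta_t$ be i.i.d. with density $\psi^2$. For $v\in\{-1,1\}^n$, define
$$m_t(x,z)=\frac z2,\qquad\ell_t(x,z)=\frac z2+\frac\sigma2\Big(\zeta_t-\frac\alpha n\langle v,x\rangle\Big),\qquad a^*=(\lambda v,-1).$$
Then $\ell_t,m_t\in\mathcal L$ and $\|\ell_t-m_t\|_{\mathcal A}\le\sigma$.

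For an action $a=(x,z)$, put $w=1+z\in[0,2]$, and let $x'$ be $x$ clipped coordinatewise to $[-\lambda,\lambda]$. The definition of $\mathcal A_\lambda$ gives $\|x-x'\|_\infty\le w$. So the mean gap $f(a)=\mathbf E[\ell_t(a)-\ell_t(a^*)]$ and the distance to $a^*$ satisfy
$$f(a)\ge\frac w4+\frac{\sigma\alpha}2\Big(\lambda-\frac{\langle v,x'\rangle}n\Big),\qquad\|a-a^*\|\le\|x'-\lambda v\|_\infty+2w. \tag{16}$$
Both terms in the bound on $f(a)$ are nonnegative. Hence $\mathbf E\sum_tw_t\le4R$, and $D\le2\lambda T+8R$.

**Limiting the exploration.** Modify the algorithm so that it switches permanently to $(0,-1)$ just before $\sum_tw_t$ would exceed $B$. By Markov's inequality, this happens with probability at most $4R/B$. After the switch, the total gap is at most $B/2$. So the modified algorithm has expected regret at most $3R$. On every path and for every coordinate $i$, it satisfies
$$\sum_tx_{t,i}^2\le\sum_t(\lambda+w_t)^2\le2\lambda^2T+4B.$$

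**Information.** Since $\int(\psi')^2=\pi^2/4$, the Hellinger affinity of $\zeta_t$ and $\zeta_t+s$ is at least $1-\pi^2s^2/8$. Flipping $v_i$ amounts to shifting $\zeta_t$ by $2\alpha|x_{t,i}|/n$.

Fix the internal randomness of the algorithm. If the conditional affinities are at least $1-\varepsilon_t$, and $\sum_t\varepsilon_t\le\varepsilon\le1$ on every path, then induction on the number of rounds shows that the transcripts have affinity at least $1-\varepsilon$. Here we may take
$$\varepsilon=\pi^2\alpha^2(\lambda^2T+2B)/n^2\le\pi^2\big(\tfrac1{256}+\tfrac1{2048}\big)<\tfrac18.$$
The total variation distance is therefore at most $\sqrt{2\varepsilon}\le1/2$.

For uniform $v$, it follows that $\mathbf E[v_ix'_{t,i}]\le\lambda/2$ for all $i$ and $t$. By (16), the modified algorithm has average regret at least $B/4$. Hence $R\ge B/12$ for some $v$.

**Growth.** With the stated parameters, $\alpha\ge\lambda^{\nu-1}/16$. Thus $B\ge\lambda^\nu T/32=T^{(2\nu-2)/(3\nu-2)}/32$. Put $u=|x'-\lambda v|\le2\lambda$. By (16),
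$$\|a-a^*\|^\nu\le2u^\nu+2(2w)^\nu\le4\lambda^{\nu-1}u+16w\le256f(a).\qquad\square$$

### Proof of Theorem 6

Take the base sequence $\ell_t(a)=m_t(a)=\sum_ia_i$. Fix an integer $n>13B^2$ with $4n\le T$, and an index $i$. Suppose that, on the base sequence, the algorithm avoids $e_i$ throughout $(n,4n]$ with probability at least $3/4$.

Change $\ell_t(e_i)$ to $-1$ on this interval, keeping the predictions, and set $\ell_t=m_t=0$ after it. The probability of avoiding $e_i$ on the interval is unchanged.

The regret against $e_i$ is at least $-n$ over the first $n$ rounds. On the interval it is always nonnegative, and it is at least $3n$ when $e_i$ is avoided. So the expected regret is at least $9n/4-n>n$. The assumed guarantee bounds it by $B\sqrt{1+12n}\le B\sqrt{13n}<n$, a contradiction.

Thus, on the base sequence, each $e_i$ is played in $(n,4n]$ with probability greater than $1/4$. Each such play costs one unit of regret against the action $0$. Sum over the disjoint intervals given by $n=4^jn_0$, where $n_0=\lfloor13B^2\rfloor+1\le14B^2$. □
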